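\documentclass{ifacconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Exponential stability of the averaged source-seeking unicycle for separable quartic objectives: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the stability theorem of Palanikumar, Elgohary, Grushkovskaya and Eisa for a unicycle seeking the minimum of $C_1(x-x_d)^4+C_2(y-y_d)^4$, where $C_1,C_2>0$. We use a time-independent Lyapunov function with exponent $4/3$, whose derivative along the third-order Lie bracket system has the form $-(p+q)(p^3+q^3)$. No rotating frame, coefficient bounds or auxiliary parameters are needed. The argument shows that this averaged system is exponentially stable for all positive gains and every nonzero constant angular velocity. It therefore removes both restrictions of the original theorem, on the ratio $C_1/C_2$ and on the size of the angular velocity. Under the same assumptions, we deduce that the unicycle itself, without the optional high-pass filter, is practically exponentially stable on the infinite time interval, for initial positions in any given compact set and sufficiently fast dithers.
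\end{abstract}

\begin{keyword}
Source Seeking, Extremum Seeking, Unicycle, Exponential Stability, Lie Bracket System, Non-quadratic Lyapunov Function.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Extremum seeking control (ESC) locates the optimum of a function from measurements of its values alone (\cite{ariyur}). In source seeking, the function is a signal distributed in space and the measurements are taken by a moving vehicle. A standard choice of vehicle is a unicycle that turns at a constant rate while the signal modulates its forward speed (\cite{zhang,durr,todorovski}). Its behavior is commonly read off an averaged model, the Lie bracket system (LBS). First-order brackets produce a gradient-like LBS, which converges exponentially to a quadratic minimum but only polynomially to a flatter one (\cite{gze}).

Higher-order brackets give access to higher derivatives of the objective (\cite{pokhrel}). They have been used to recover exponential rates at flat minima when each coordinate is directly actuated (\cite{ge25,ge26a,ge26b}). \cite{source} carried this approach over to the unicycle with a separable quartic objective and tested it on a robot. Since a unicycle moves only along its heading, the resulting LBS has a time-periodic, non-symmetric matrix of rank one, and its stability needs a separate argument.

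\textbf{Motivation and Contribution.}
The main theorem of \cite{source}, their Theorem~1, states that this LBS is exponentially stable if its two coefficients differ by a factor less than $5/3$ and the angular velocity exceeds a threshold. Their proof is the only one we know. It passes to a rotating frame, bounds the resulting trigonometric coefficients, introduces a quadratic Lyapunov function with a free cross term, and analyzes two nested discriminant conditions to select that term.

We replace these steps by the observation that $p+q$ and $p^3+q^3$ have the same sign. The proof works for all positive coefficients and every nonzero angular velocity (Theorem~\ref{thm1}). This also answers the question, raised in the remark after their theorem, of how far the conditions can be relaxed. For completeness, we then derive their practical stability result for the unfiltered unicycle in the same parameter range (Theorem~\ref{thm2}), proving the averaging step directly.

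The new ingredient is the choice of Lyapunov function. It is suggested by the antinorm of a normed plane (\cite{busemann,martini}), as Remark~\ref{rem:antinorm} explains. Passing from a nonincreasing function to a contraction over one period is a classical idea, found in the stability theory of periodic systems (\cite{krasovskii}) and in work on persistent excitation (\cite{anderson}). The averaging step uses repeated integration by parts in the manner of \cite{kurzweil} and \cite{liu}. None of the results of these works is assumed in our proofs.

\section{Brief Background}
We recall the design of \cite{source}. Let $X=(x,y)^\top$ be the position of the unicycle and $\Omega$ its constant angular velocity. Its heading is
$$
u(t)=(\cos\Omega t,\ \sin\Omega t)^\top .
$$
After a translation, the source $(x_d,y_d)$ is the origin and the objective is
\begin{equation}\label{eq:J}
J(X)=C_1x^4+C_2y^4,\qquad C_1,C_2>0.
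\end{equation}
With gains $a,c>0$, dither period $\varepsilon>0$ and no high-pass filter, the closed loop is
\begin{equation}\label{eq:unicycle}
\dot X=2\Big(\frac{2\pi}{\varepsilon}\Big)^{3/4}
\Big(3cJ(X)\sin\frac{6\pi t}{\varepsilon}+a\cos\frac{2\pi t}{\varepsilon}\Big)u(t).
\end{equation}
The associated LBS is $\dot{\bar X}=[[[g_1,g_2],g_2],g_2]$, where
$$
g_1=cJ(X)u(t),\qquad g_2=au(t),
$$
and $[f,g]=\frac{\partial g}{\partial X}f-\frac{\partial f}{\partial X}g$. Each bracket with $g_2$ differentiates in the direction $-au(t)$. With $c_i=24ca^3C_i$ and $\bar X=(\bar x,\bar y)^\top$, the LBS is therefore the linear system
\begin{equation}\label{eq:LBS}
\dot{\bar X}=-\big(c_1\bar x\cos^3\Omega t+c_2\bar y\sin^3\Omega t\big)u(t)=:A(t)\bar X.
\end{equation}
Theorem~1 of \cite{source} asserts that \eqref{eq:LBS} is exponentially stable if
\begin{equation}\label{eq:old}
\frac{3c_2}{5}<c_1\le c_2,\quad
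\Omega>\frac{2c_1(3c_2-c_1)(2c_2-c_1)}{16c_1^2-(3c_2-c_1)^2},
\end{equation}
or if the same holds with $c_1$ and $c_2$ exchanged. Either condition implies $c_1,c_2,\Omega>0$. Throughout, $\|\cdot\|$ is the Euclidean norm and cube roots are real.

\section{Main Results: Stability Analysis and Parameter Choice}
We treat the LBS first and the unicycle second, and then note the consequences for tuning.

\subsection{Stability of the Lie Bracket System}

\begin{thm}\label{thm1}
\textit{Let $c_1,c_2>0$ and $\Omega\neq0$. Then the origin is exponentially stable for \eqref{eq:LBS}: there are $M\ge1$ and $\lambda>0$, depending only on $c_1,c_2,\Omega$, such that every solution satisfies}
\begin{equation}\label{eq:exp}
\|\bar X(t)\|\le Me^{-\lambda(t-t_0)}\|\bar X(t_0)\|\quad\text{for all }t\ge t_0.
\end{equation}
\end{thm}

\textbf{Proof.} The function
\begin{equation}\label{eq:V}
V(\bar X)=\tfrac34\big(c_1^{1/3}|\bar x|^{4/3}+c_2^{1/3}|\bar y|^{4/3}\big)
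\end{equation}
is of class $C^1$, with $\nabla V=\big((c_1\bar x)^{1/3},(c_2\bar y)^{1/3}\big)^\top$. Put
$$
p=(c_1\bar x)^{1/3}\cos\Omega t,\qquad q=(c_2\bar y)^{1/3}\sin\Omega t .
$$
Then $\dot{\bar X}=-(p^3+q^3)u$ and $\nabla V\cdot u=p+q$, so
\begin{equation}\label{eq:key}
\dot V=-(p+q)(p^3+q^3)\le0,
\end{equation}
because the two factors have the same sign. Equality holds only when $p^3+q^3=0$, that is, when $\dot{\bar X}=0$.

Let $T=2\pi/|\Omega|$. If $V(\bar X(T))=V(\bar X(0))$, then $\bar X$ is constant on $[0,T]$, and evaluating \eqref{eq:LBS} at $t=0$ and $t=T/4$ gives $\bar x=\bar y=0$. So $V(\bar X(T))<1$ whenever $V(\bar X(0))=1$. These initial values form a compact set, hence $V(\bar X(T))\le\rho$ on it for some $\rho\in(0,1)$.

The system is linear and $T$-periodic, and $V$ is homogeneous. Thus, along every solution, $V$ is multiplied by at most $\rho$ over each period $[kT,(k+1)T]$, $k\in\mathbb Z$. The interval $[t_0,t]$ contains at least $(t-t_0)/T-2$ such periods and $V$ never increases, so
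$$
V(\bar X(t))\le\rho^{(t-t_0)/T-2}\,V(\bar X(t_0)).
$$
This gives \eqref{eq:exp}, since $V^{3/4}$ is a norm on $\mathbb R^2$ and is therefore equivalent to $\|\cdot\|$. \hfill$\square$

\begin{remark}
Theorem~\ref{thm1} contains both cases of the original theorem. Its condition on $\Omega$ is also necessary, since $\bar y$ is constant when $\Omega=0$.
\end{remark}

\begin{remark}\label{rem:antinorm}
The function \eqref{eq:V} can be found as follows. For a frozen heading $u$, system \eqref{eq:LBS} moves $\bar X$ parallel to $u$ toward the line $\nabla J(u)\cdot\bar X=0$. A smooth norm $N$ is nonincreasing during this motion if the limit point minimizes $N$ along the line of motion. We therefore want
$$
\nabla J(u)\cdot\bar X=0\ \Longrightarrow\ \nabla N(\bar X)\cdot u=0
$$
for $\bar X\ne0$. This says that $N$ reverses the Birkhoff orthogonality of the norm $J^{1/4}$. The antinorm, which is the dual norm composed with a quarter turn, is known to do so (\cite{busemann}; \cite{martini}, Section~3). The antinorm of $J^{1/4}$ is a constant multiple of $V^{3/4}$.
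\end{remark}

\begin{remark}\label{rem:odd}
The proof also applies if the cubes in \eqref{eq:LBS} are replaced by any odd power $n\ge1$. Take
$$
V=\tfrac{n}{n+1}\big(c_1^{1/n}|\bar x|^{1+1/n}+c_2^{1/n}|\bar y|^{1+1/n}\big)
$$
and use $n$th roots in $p$ and $q$. Then $\dot V=-(p+q)(p^n+q^n)$, and $V^{n/(n+1)}$ is a norm.
\end{remark}

\subsection{Practical Stability of the Unicycle}
Theorem~2 of \cite{source} passes from \eqref{eq:LBS} to \eqref{eq:unicycle} on finite time intervals by citing an averaging theorem of \cite{pokhrel}. Here we carry out the averaging, which gives an estimate for all times and shows the order of the residual error.

\begin{thm}\label{thm2}
\textit{Let $J$ be given by \eqref{eq:J}, let $a,c>0$ and $\Omega\ne0$, and take $M,\lambda$ from Theorem~\ref{thm1}. For every compact set $D\subset\mathbb R^2$ there are $\varepsilon^*,K>0$ with the following property. If $0<\varepsilon\le\varepsilon^*$ and $X(t_0)\in D$, then the solution of \eqref{eq:unicycle} exists for all $t\ge t_0$ and satisfies}
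\begin{equation}\label{eq:practical}
\|X(t)\|\le Me^{-\lambda(t-t_0)}\|X(t_0)\|+K\varepsilon^{1/4}.
\end{equation}
\end{thm}

\textbf{Proof.} Set $\delta=(\varepsilon/(2\pi))^{1/4}$ and $\tau=t/\delta^4$. Then \eqref{eq:unicycle} reads
$$
\dot X=\delta^{-3}(v_1g_1+v_2g_2),\quad v_1=6\sin3\tau,\quad v_2=2\cos\tau .
$$
Let $r=1+M\max_{Z\in D}\|Z\|$, and consider the solution for as long as $\|X\|\le r$. We assume $\delta\le1$. The constants implied by $O(\delta)$ below depend only on $r,a,c,C_1,C_2,\Omega$.

\emph{Integration by parts.} Write $\langle\cdot\rangle$ for the mean over $\tau\in[0,2\pi]$. For a nonempty word $I$ in the letters $1,2$, let $|I|$ be its length and $Ii$ the word with the letter $i$ appended. Starting from $G_i=g_i$ and $v_1,v_2$, define
$$
G_{Ii}=\frac{\partial G_I}{\partial X}\,g_i,\qquad v_{Ii}=-w_Iv_i,
$$
where $w_I(\tau)$ is the zero-mean primitive of $v_I-\langle v_I\rangle$. Each $v_I$ and $w_I$ is a trigonometric polynomial in $\tau$. Each $G_I$ is polynomial in $X$ and $u(t)$, so $G_I$ and $\partial G_I/\partial t$ are bounded for $\|X\|\le r$. By the chain rule,
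$$
\begin{aligned}
\frac{d}{dt}\big(\delta^{|I|}w_IG_I\big)={}&\delta^{|I|-4}\big(v_I-\langle v_I\rangle\big)G_I\\
&-\delta^{|I|-3}\sum_{i=1}^2v_{Ii}G_{Ii}+O(\delta).
\end{aligned}
$$
When we sum over $|I|\le4$, the terms $\delta^{|I|-4}v_IG_I$ telescope. Those of length one add up to $\dot X$, and those of length five are $O(\delta)$. Hence
$$
Y:=X-\sum_{|I|\le4}\delta^{|I|}w_IG_I=X+O(\delta)
$$
satisfies
\begin{equation}\label{eq:Y}
\dot Y=\sum_{|I|\le4}\delta^{|I|-4}\langle v_I\rangle G_I(X,t)+O(\delta).
\end{equation}

\emph{Only the word $1222$ contributes.} We have $\langle v_2\rangle=0$. Every longer word beginning with $2$ has $G_I=0$, because $g_2$ does not depend on $X$. For words beginning with $1$, there are three cases.
\begin{itemize}
\item \emph{The letter $2$ occurs an even number of times.} As a function of $\tau$, $v_1$ is odd, and $w_I$ has the parity opposite to that of $v_I$. So appending $1$ preserves the parity of $v_I$, and appending $2$ reverses it. In this case $v_I$ is odd, and $\langle v_I\rangle=0$.
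\item \emph{The letter $2$ occurs once.} Before it is appended, all frequencies are multiples of $3$. After multiplication by $v_2$ none is, and this persists under integration and under multiplication by $v_1$. So $\langle v_I\rangle=0$.
\item \emph{The letter $2$ occurs three times.} Then $I=1222$, and successive integration gives
$$
\begin{aligned}
w_1&=-2\cos3\tau,\\
w_{12}&=\sin2\tau+\tfrac12\sin4\tau,\\
w_{122}&=\cos\tau+\tfrac12\cos3\tau+\tfrac1{10}\cos5\tau .
\end{aligned}
$$
Thus $\langle v_{1222}\rangle=-\langle2w_{122}\cos\tau\rangle=-1$.
\end{itemize}
Since $G_{1222}=ca^3\big((u\cdot\nabla)^3J\big)u=-A(t)X$ and $A$ is bounded, \eqref{eq:Y} becomes
$$
\dot Y=A(t)X+O(\delta)=A(t)Y+O(\delta).
$$

\emph{Conclusion.} By Theorem~\ref{thm1}, the transition matrix of \eqref{eq:LBS} from time $s$ to time $t\ge s$ has norm at most $Me^{-\lambda(t-s)}$. The integral of this bound over $s\in[t_0,t]$ is at most $M/\lambda$. Variation of constants and $X=Y+O(\delta)$ therefore give
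$$
\|X(t)\|\le Me^{-\lambda(t-t_0)}\|X(t_0)\|+L\delta,
$$
where $L$ depends only on $r,a,c,C_1,C_2,\Omega$. Choose $\varepsilon^*$ so that $\delta\le1$ and $L\delta\le\frac12$ for $\varepsilon\le\varepsilon^*$. The right-hand side is then at most $r-\frac12$, so the solution never reaches $\|X\|=r$. It thus exists for all $t\ge t_0$, and \eqref{eq:practical} holds with $K=(2\pi)^{-1/4}L$. \hfill$\square$

\subsection{Choice of Control Parameters}
The ratio $c_1/c_2=C_1/C_2$ is fixed by the unknown signal, so tuning cannot enforce the first condition in \eqref{eq:old}. For example, if $J=x^4+2y^4$, no choice of $a,c,\Omega$ satisfies either case of the original theorem. By Theorems~\ref{thm1} and~\ref{thm2}, every choice with $a,c>0$ and $\Omega\ne0$ is admissible for every objective \eqref{eq:J}, provided $\varepsilon$ is small enough. The parameters still affect the rate $\lambda$ and the threshold $\varepsilon^*$. Our proof obtains $\rho$ by compactness and does not give closed formulas for these two quantities.

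\section{Conclusion and future work}
Identity \eqref{eq:key} and a compactness argument prove that the LBS of \cite{source} is exponentially stable for all $c_1,c_2>0$ and $\Omega\neq0$. For the objectives \eqref{eq:J}, practical exponential stability of the unfiltered unicycle follows on compact sets of initial positions, with a residual error $O(\varepsilon^{1/4})$ for all times.

The high-pass filter and non-separable objectives are not treated here. For separable objectives of higher even degree, Remark~\ref{rem:odd} gives stability of the corresponding linear system, and the next step would be to carry out the averaging for dithers of the matching order.

\end{document}
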